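# EXACT MINIMAX REGRET OF LLM-GUIDED ACQUISITION SELECTION UNDER ROTTING REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization (BO) can choose its acquisition function online, using both reward feedback and scores from a large language model (LLM). The recent LPG-UCB method treats this choice as a restless rotting problem with feedback on all $K$ arms. Its general regret guarantee has no rate, and its worst-case regret is linear in the horizon $T$. We determine the minimax regret of the same model. If the best mean reward falls by at most $V$ and the noise is $\sigma$-sub-Gaussian, the minimax regret is $(1+o(1))(24\sigma^2VT^2\log K)^{1/3}$ as $K\to\infty$ and $T/\log K\to\infty$. The constant 24 becomes 6 when the means cannot depend on the history. More generally, we find the exact leading term for every decay profile of the best mean and every level of LLM error. A single selector, LLM-Informed Triangular Hedge (LT-Hedge), attains all these limits without knowing the decay, the noise level, or the LLM error. Its guarantee is non-asymptotic, holds on every time interval, and has the optimal order for every $K\ge2$.

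## 1 INTRODUCTION

BO searches for the optimum of an expensive function by repeatedly maximizing an acquisition function (AF). The most useful AF varies between problems and between stages of one run. Portfolio methods therefore learn which AF to use during the search (Hoffman et al., 2011), and recent methods also consult an LLM (Ngo et al., 2026).

Anonymous (2026) combines these ideas in LPG-UCB and analyzes it in a model where the mean reward of each AF depends on the history and never increases. The main theorem of that work contains a bias term caused by old observations. The term is $o(T)$ along each fixed reward trajectory but, as that work notes, not uniformly over trajectories. This leaves a first question: *How small can the regret be made in this model for a given budget?*

The same theorem assumes that the LLM scores are more accurate than random numbers, without determining what this accuracy is worth. Hence a second question: *How accurate must an LLM be before it reduces the optimal regret?*

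We answer both questions, including the leading constants for large portfolios. Our contributions are the following:

- We introduce LT-Hedge and bound its regret by $(24\sigma^2VT^2\log K)^{1/3}+O(\sqrt{T\log(KT)})$, with no assumption on the LLM. Here $V$ is the decrease of the best mean alone. The bound improves automatically when the LLM is accurate (Theorem 1).
- We prove matching lower bounds for every decay profile and every LLM error level, for both history-dependent and deterministic means (Theorem 2). To our knowledge, earlier work determines only the order of regret in such problems, usually up to logarithmic factors.
- We show that LPG-UCB can incur linear regret even with noiseless rewards and a perfect LLM, so a new selector is necessary (Proposition 1).

## 2 BACKGROUND

This section reviews the selection problem and the closest earlier results.

### 2.1 Adaptive BO Strategy Selection

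GP-Hedge (Hoffman et al., 2011) applies Hedge (Freund & Schapire, 1997) to a portfolio of AFs, using the surrogate model to supply a reward for each one. No-PASt-BO (Vasconcelos et al., 2019) discounts old rewards. LMABO (Ngo et al., 2026) lets an LLM choose the AF.

LPG-UCB (Anonymous, 2026) selects the arm that maximizes

$$\frac{a_i q_{t,i}+(t-1)\widehat\theta_{t,i}}{a_i+t-1}+\frac{\beta_t\sigma}{\sqrt{a_i+t-1}},\tag{1}$$

where $q_{t,i}$ is the LLM score, $\widehat\theta_{t,i}$ is the average of all past rewards, $a_i>0$, and $0\le\beta_t\le\beta_{\max}$. For fixed parameters, Theorem 1 of that work bounds the expected regret by

$$O\big(\sigma\sqrt{T\log(KT)}+\mathbb E[R_T^{\rm rot}]+\gamma K\log T\big).\tag{2}$$

Here $R_T^{\rm rot}$ is the accumulated bias of the historical averages, and $\gamma$ measures the LLM error.

### 2.2 Non-Stationary Bandits and Experts

Let $V^{\rm all}=\sum_t\max_i|\theta_{t,i}-\theta_{t+1,i}|$ be the variation of the means. Besbes et al. (2014; 2015) established the rate $(V^{\rm all})^{1/3}T^{2/3}$ for problems with a variation budget. For restless rotting bandits with deterministic means, Seznec et al. (2020) prove an upper bound with leading order $(\sigma^2V^{\rm all}KT^2\log T)^{1/3}$, and a lower bound without the logarithm. Their learner observes only the selected arm.

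With feedback on every arm, Wei et al. (2016) obtain the parameter-free bound $\widetilde O((V^{\rm all}\Sigma T\log K)^{1/3}+\sqrt{V^{\rm all}T\log K})$, where $\Sigma$ is the noise variance summed over arms and rounds. They also give tuned upper bounds and lower bounds of matching leading order. Algorithms with low regret on every interval (Daniely et al., 2015; Luo & Schapire, 2015) likewise give the exponent $2/3$ up to logarithms (Zhang et al., 2018). Wang et al. (2026) study such conversions through weighted covers by intervals.

The exponent $2/3$ is therefore not new. Our results concern the exact leading term. They also replace $V^{\rm all}$ by the decrease of the best mean, which is never larger and can be smaller by a factor of order $K$.

### 2.3 Exact Minimax Constants

For static regret with rewards in $[0,1]$, the value $\sqrt{(T/2)\log K}$ is exact as $T$ and then $K$ tend to infinity (Cesa-Bianchi et al., 1997). Theorem 2 is a counterpart for dynamic regret under rotting.

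Triangular kernels give exact constants in uniform-norm estimation (Korostelev, 1993). Closest to our construction, Dümbgen (2003) uses one-sided triangular kernels and perturbations to obtain sharp confidence bands for a monotone curve, with width proportional to the cube root of its slope. We borrow this shape for our learning rates and our hard instances.

## 3 METHODOLOGY

There are $K\ge2$ arms. In round $t\in[T]$, the selector sees LLM scores $q_t\in[0,1]^K$, chooses an arm $I_t$, and observes the whole reward vector $r_t\in[-c,c]^K$, where $c\ge1$. This is the full active-set setting of Anonymous (2026), in which the surrogate supplies the rewards of unselected arms. LT-Hedge takes only $K$, $T$, and $c$ as input.

### 3.1 Triangular Hedge

A *base learner* is specified by an interval $J\subseteq[T]$, a signal $x\in\{r,q\}$, and integers $L,k\in\{1,\dots,|J|\}$. Its learning rates are

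$$\lambda_j=\frac{j}{2ck(L+1)}\quad(j=1,\dots,L),\qquad W=\sum_{j=1}^L\lambda_j=\frac{L}{4ck}.$$

For each integer $s$, it runs a copy of Hedge on the window $J_s=J\cap\{s+1,\dots,s+L\}$:

$$p_t^s(i)\propto\exp\Big(\sum_{u\in J_s,\ u<t}\lambda_{u-s}\,x_{u,i}\Big),\qquad t\in J_s.$$

In round $t\in J$, the base learner proposes

$$\bar p_t=\frac1W\sum_{j=1}^L\lambda_j\,p_t^{t-j}.$$

Thus the learning rate of a copy and its share of the decision both grow linearly with its age. A learner with $x=q$ treats past LLM scores as rewards.

### 3.2 Selection Rule

We combine the base learners with the Prod update (Cesa-Bianchi et al., 2007), in the multiple-rate, sleeping form of Gaillard et al. (2014) and Daniely et al. (2015).

An *expert* $e$ is a base learner together with an integer $m_e\in\{2,\dots,|J|+1\}$. It is awake on its interval $J$, proposes $\bar p_t^e$, and has initial weight $w_{1,e}=1$. There are at most $2T^5$ experts. LT-Hedge draws $I_t$ from

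$$p_t=\frac{\sum_{e\text{ awake}}(w_{t,e}/m_e)\,\bar p_t^e}{\sum_{e\text{ awake}}w_{t,e}/m_e}.\tag{3}$$

It then updates each awake expert by

$$w_{t+1,e}=w_{t,e}\Big(1+\frac{z_{t,e}}{m_e}\Big),\qquad z_{t,e}=\frac{\langle\bar p_t^e-p_t,r_t\rangle}{2c},\tag{4}$$

and leaves the other weights unchanged.

## 4 THEORETICAL ANALYSIS

Let $\mathcal F_{t-1}$ contain the history before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Define

$$\theta_{t,i}=\mathbb E_t r_{t,i},\qquad\theta_t^\star=\max_i\theta_{t,i},\qquad\Delta_{t,i}=\theta_t^\star-\theta_{t,i}.$$

The dynamic regret on an interval $J$ is $R_J=\sum_{t\in J}\Delta_{t,I_t}$, and $R_T=R_{[T]}$. The model of Anonymous (2026) consists of four assumptions.

1. **Restless reward evolution:** The means may depend on the history, whichever arms were selected.
2. **Monotone rotting:** $\theta_{t+1,i}\le\theta_{t,i}$ for all $t,i$.
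3. **Conditionally sub-Gaussian noise:** For some $\sigma>0$, we have $\mathbb E_te^{\lambda(r_{t,i}-\theta_{t,i})}\le e^{\lambda^2\sigma^2/2}$ for all $t,i$ and $\lambda\in\mathbb R$. Dependence across arms is unrestricted.
4. **LLM prior informativeness:** $\mathbb E_t|q_{t,i}-\theta_{t,i}|\le\gamma\int_0^1|u-\theta_{t,i}|\,du$ for some $\gamma\in[0,1]$.

Our upper bound does not need Assumption 4. It depends on the actual decay and the actual LLM error:

$$V_J=\mathbb E[\theta^\star_{\min J}-\theta^\star_{\max J}]\le2c,\qquad\rho_t=\max_i\mathbb E_t|q_{t,i}-\theta_{t,i}|,\qquad P_J=\sum_{t\in J}\mathbb E\rho_t.$$

**Theorem 1 (Regret bound of LT-Hedge).** *Under Assumptions 1–3, on every interval $J$ of $n$ rounds,*

$$\begin{aligned}\mathbb E[R_J]\le{}&\min\Big\{\big(6\nu^2\sigma^2V_Jn^2\log K\big)^{1/3},\ \ 2P_J+7\big(cP_JV_Jn\log K\big)^{1/3}\Big\}\\&+C\Big(\sqrt{(\sigma^2+cV_J)\,n\log(KT)}+c\log(KT)\Big),\end{aligned}\tag{5}$$

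*where $\nu=2$ and $C$ is a universal constant. If the means are deterministic, the bound holds with $\nu=1$.*

**Corollary 1 (Explicit rates).** *Fix $c$ and $\sigma$. Uniformly over Assumptions 1–3,*

$$\mathbb E[R_T]=O\big(T^{2/3}(\log K)^{1/3}+\sqrt{T\log(KT)}\big).$$

*If also $\mathbb E[\theta_t^\star-\theta_{t+1}^\star]=O(t^{-a})$ with $1<a<3$, then $T^{2/3}$ can be replaced by $T^{1-a/3}$.*

For $1<a<3/2$, this improves the rate $T^{2-a}$ in Corollary 2 of Anonymous (2026), which requires the decay condition for every arm.

We now state the matching lower bounds. Fix $\sigma>0$, $c\ge1+\sigma$, and any nonincreasing *profile* $g:[0,1]\to[0,1]$. Its derivative $g'$ exists almost everywhere. Let $\mathcal E_2(g,\rho)$ be the class of environments that satisfy Assumptions 1–3 and have $\theta_t^\star=g(t/T)$ and $\rho_t\le\rho$ for all $t$. Let $\mathcal E_1(g,\rho)$ be its subclass with deterministic means. Define

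$$\mathcal R_\nu(g,\rho)=\inf_{\text{selectors}}\ \sup_{\mathcal E_\nu(g,\rho)}\mathbb E[R_T].$$

The selectors in this infimum may know $g$, $\rho$, $\sigma$, and $\nu$.

**Theorem 2 (Exact minimax regret).** *Let $T\to\infty$, and let $K\ge2$ and $\rho\ge0$ depend on $T$ so that*

$$\varepsilon:=\Big(\frac{\log K}{T}\Big)^{1/3}\to0,\qquad\frac\rho\varepsilon\to\kappa\in[0,\infty].$$

*For $\nu\in\{1,2\}$, set*

$$\Phi_\nu=\int_0^1\min\Big\{2\kappa,\ \big(6\nu^2\sigma^2|g'(u)|\big)^{1/3}\Big\}\,du.\tag{6}$$

*(a) LT-Hedge satisfies $\mathbb E[R_T]\le(\Phi_\nu+o(1))\,T^{2/3}(\log K)^{1/3}$ uniformly over $\mathcal E_\nu(g,\rho)$.*

*(b) If $K\to\infty$, however slowly, then $\mathcal R_\nu(g,\rho)=(\Phi_\nu+o(1))\,T^{2/3}(\log K)^{1/3}$.*

*(c) In all cases, including fixed $K$, $\mathcal R_\nu(g,\rho)\ge(\Phi_\nu/60-o(1))\,T^{2/3}(\log K)^{1/3}$.*

**Corollary 2 (Minimax regret under a decay budget).** *Fix $\sigma>0$, $c\ge1+\sigma$, and $V,\gamma\in(0,1]$. As $K\to\infty$ and $T/\log K\to\infty$, the minimax regret under Assumptions 1–4 and $V_{[T]}\le V$ is*

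$$(1+o(1))\,(24\sigma^2VT^2\log K)^{1/3}.$$

*If Assumption 4 is replaced by $\rho_t\le\rho$, with $\rho/\varepsilon\to\kappa\in(0,\infty]$, it is*

$$(1+o(1))\min\big\{2\rho T,\ (24\sigma^2VT^2\log K)^{1/3}\big\}.$$

*For deterministic means, both statements hold with 6 in place of 24.*

Appendix A proves Theorem 1 and Corollary 1. Appendix B proves Theorem 2 and Corollary 2.

## 5 STRATEGY-SELECTION DYNAMICS ANALYSIS

Formula (6) shows when LLM guidance helps. In the history-dependent model with many arms, it lowers the leading regret near budget fraction $u$ exactly when its error is below $(3\sigma^2|g'(u)|\log K/T)^{1/3}$. Guidance is therefore most useful where rewards decay fastest. Assumption 4 with a fixed $\gamma>0$ does not change even the leading constant.

The two constants arise from different ways of hiding a good arm. With deterministic means, the arm stays hidden until its Kullback–Leibler divergence from an ordinary arm reaches $\log K$. A history-dependent environment can start with many good arms and rot each one that begins to look good. Some then stay hidden until the Chernoff information (Chernoff, 1952) reaches $\log K$. For small gaps, this information is one quarter of the divergence.

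Finally, no sharper analysis of LPG-UCB could give these guarantees. The next example turns the caveat in Remark 1 of Anonymous (2026) into a regret lower bound.

**Proposition 1.** *Fix $K$, $\sigma$, $a_i$, and $\beta_{\max}$. For all large $T$, there is a noiseless environment satisfying Assumptions 1–4 with $\gamma=0$ on which LPG-UCB has $R_T\ge T/36-1$.*

*Proof.* Let $r_{t,1}=q_{t,1}=1-t/T$, and let $r_{t,i}=q_{t,i}=1/2$ for $i>1$. For $2T/3\le t\le5T/6$, we have $\widehat\theta_{t,1}=1-t/(2T)\ge7/12$. Each index (1) is then within $O(T^{-1/2})$ of the corresponding empirical mean. LPG-UCB therefore selects arm 1 in all these rounds, and its gap is at least $1/6$. ∎

On the same environment, Theorem 1 gives regret $O(\sqrt{T\log(KT)})$.

## 6 CONCLUSIONS

We determined the leading term of the minimax regret for LLM-guided selection among many rotting arms, and gave one selector that attains it for every profile and LLM error level. For fixed $K$, our bounds differ by a factor of at most 60, and the exact constant remains open.

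Like the theorem they improve, our results concern selector regret in an abstract reward model. They do not bound the simple regret of BO, and we do not claim that a particular surrogate generates our hard instances. LT-Hedge runs in polynomial time, but its pool of experts is large and we have not evaluated it empirically.

## A REGRET ANALYSIS

### A.1 Problem Setting and Notation

Fix an interval $J$ of $n$ rounds. Write $V=V_J$, $P=P_J$, $\ell=\log K$, and $\ell_T=\log(KT)$. By Hoeffding's lemma, Assumption 3 always holds with $\sigma=c$. Since (5) increases with $\sigma$, we may assume $\sigma\le c$. In Sections A.1–A.4, constants in $O(\cdot)$ are universal. Put

$$A=(6\nu^2\sigma^2Vn^2\ell)^{1/3},\qquad A'=2P+7(cPVn\ell)^{1/3},\qquad S=\sqrt{(\sigma^2+cV)n\ell_T}+c\ell_T.$$

Since $(c\ell_TA)^3\le24(c\ell_T)^2(\sigma^2n\ell_T)(cVn\ell_T)\le24S^6$, we have

$$c\ell_TA\le3S^2.\tag{7}$$

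All distributions in Section 3 with time index $t$ are $\mathcal F_{t-1}$-measurable. For a base learner on $J$, let $\bar R=\mathbb E\sum_{t\in J}\langle\bar p_t,\Delta_t\rangle$. Expectations refer to the trajectory generated by LT-Hedge.

### A.2 Regret Decomposition for a Base Learner

**Lemma 1.** *Suppose that bounded $\mathcal F_{t-1}$-measurable variables $\psi_{t,j}$ satisfy $\mathbb E_te^{\pm\lambda_j(x_{t,i}-\theta_{t,i})}\le e^{\psi_{t,j}}$ for all $t\in J$, $j\in[L]$, and $i\in[K]$. Then, with $\nu=2$,*

$$\frac{\bar R}{1+1/k}\le\frac\nu W\Big((n+L-1)\ell+\sum_{t\in J}\sum_{j=1}^L\mathbb E\psi_{t,j}\Big)+\frac{(L-1)V}{3}.\tag{8}$$

*If $x=r$ and the means are deterministic, this holds with $\nu=1$.*

*Proof.* Fix a nonempty window $J_s$ with last round $\tau$. Until (11), sums over $t$ range over $J_s$. Set

$$Z=\log\frac1K\sum_i\exp\Big(\sum_t\lambda_{t-s}x_{t,i}\Big)=\sum_t\log\sum_ip_t^s(i)e^{\lambda_{t-s}x_{t,i}},\qquad\Psi=\sum_t\psi_{t,t-s}.$$

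By Jensen's inequality, the conditional expectation of the $t$-th summand of $Z$ is at most

$$\psi_{t,t-s}+\lambda_{t-s}\theta_t^\star+\log\sum_ip_t^s(i)e^{-\lambda_{t-s}\Delta_{t,i}}.$$

We have $0\le\lambda_j\Delta_{t,i}\le1/k$. On this range, $e^{-y}\le1/(1+y)\le1-y/(1+1/k)$. Hence

$$\mathbb EZ\le\mathbb E\Big[\Psi+\sum_t\lambda_{t-s}\theta_t^\star-\frac1{1+1/k}\sum_t\lambda_{t-s}\langle p_t^s,\Delta_t\rangle\Big].\tag{9}$$

For a lower bound, let $i^\circ$ be the first optimal arm in round $\tau$. Rotting gives $\theta_{t,i^\circ}\ge\theta_\tau^\star$ throughout the window. With $G_i=\sum_t\lambda_{t-s}(\theta_{t,i}-x_{t,i})$, it follows that

$$Z\ge-\ell+\sum_t\lambda_{t-s}\theta_\tau^\star-G_{i^\circ}.\tag{10}$$

In general, $i^\circ$ depends on the noise. Iterated conditioning gives $\mathbb Ee^{G_i-\Psi}\le1$ for each fixed $i$, so

$$\mathbb EG_{i^\circ}\le\mathbb E\Psi+\log\mathbb E\sum_ie^{G_i-\Psi}\le\mathbb E\Psi+\ell.$$

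If $x=r$ and the means are deterministic, then $i^\circ$ is deterministic and $\mathbb EG_{i^\circ}=0$. In either case, (9) and (10) yield

$$\frac{\mathbb E\sum_t\lambda_{t-s}\langle p_t^s,\Delta_t\rangle}{1+1/k}\le\nu(\ell+\mathbb E\Psi)+\mathbb E\sum_t\lambda_{t-s}(\theta_t^\star-\theta_\tau^\star).\tag{11}$$

Sum (11) over the $n+L-1$ nonempty windows and divide by $W$. The left side becomes $\bar R/(1+1/k)$.

Expand the last term into the nonnegative decrements $\theta_u^\star-\theta_{u+1}^\star$, where $u,u+1\in J$. For fixed $j=t-s$, a given decrement appears only if $s+j\le u<s+L$. This allows at most $L-j$ values of $s$. Its total coefficient is therefore at most

$$\frac1W\sum_j\lambda_j(L-j)=\frac{\sum_jj(L-j)}{\sum_jj}=\frac{L-1}3.$$

The expected decrements sum to $V$, which proves (8). ∎

### A.3 Noise, LLM, and Rotting Contributions

**Lemma 2.** *Some base learner on $J$ has $\bar R\le\min\{A,A'\}+O(S)$.*

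*Proof.* For $x=r$, take $\psi_{t,j}=\lambda_j^2\sigma^2/2$. Since $\sum_jj^2\le L(L+1)^2/3$, we get $W^{-1}\sum_j\psi_{t,j}\le\sigma^2/(6ck)$.

For $x=q$, the variable $y=\lambda_j|q_{t,i}-\theta_{t,i}|$ lies in $[0,1/k]$, where $e^y\le1+(1+1/k)y$. We may thus take $\psi_{t,j}=(1+1/k)\lambda_j\rho_t$, and we apply Lemma 1 with $\nu=2$.

With $D=(L-1)V/3$, both cases give

$$\bar R\le(1+1/k)\,(\alpha k+\beta/k+d+D),$$

with the following coefficients.

| Signal | $\alpha$ | $\beta$ | $d$ |
|---|---|---|---|
| $r$ | $4\nu c\ell(n/L+1)$ | $\nu\sigma^2n/(6c)$ | $0$ |
| $q$ | $8c\ell(n/L+1)$ | $2P$ | $2P$ |

Choose $k=\max\{1,\lceil\sqrt{(\beta+d+D)/\alpha}\,\rceil\}$. For $r$, we have $\beta+d+D\le cn$ and $\alpha>c$. For $q$, we have $\beta+d+D\le9cn$ and $\alpha\ge16c\log2>9c$. So $k\le n$ in both cases. Expanding the product gives

$$\bar R\le d+D+2\sqrt{\alpha(\beta+d+D)}+3\alpha.$$

Let $X=\frac83\nu^2\sigma^2n^2\ell$ for $r$, and $X=128cPn\ell$ for $q$. Then $4\alpha(\beta+d)=X/L+X/n$, and so

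$$\bar R\le d+D+\sqrt{X/L}+\sqrt{X/n}+2\sqrt{\alpha D}+3\alpha.\tag{12}$$

Put $U=(9XV/4)^{1/3}$ and choose

$$L=\min\Big\{n,\ \Big\lceil\max\big\{U/V,\sqrt{cn\ell/V}\big\}\Big\rceil\Big\},$$

with $L=n$ if $V=0$. This choice gives

$$\sqrt{X/L}\le\tfrac23U+\sqrt{X/n},\qquad D\le\tfrac13(U+S),\qquad\alpha\le\frac{16c\ell n}L\le16S,\qquad\alpha D\le6S^2.$$

Thus (12) becomes $\bar R\le d+U+2\sqrt{X/n}+O(S)$.

If $A\le A'$, use $x=r$. Then $d+U=A$ and $X/n=O(S^2)$.

If $A'<A$, use $x=q$. Then $d+U=2P+(288cPVn\ell)^{1/3}\le A'$. Moreover $2P<A$, so $X/n\le64c\ell A=O(S^2)$ by (7). ∎

### A.4 Selector Contribution

By (3), $\sum_{e\text{ awake}}w_{t,e}z_{t,e}/m_e=0$, so update (4) preserves the total weight. All weights stay positive because $|z_{t,e}|\le1$ and $m_e\ge2$. Each weight is therefore at most $2T^5\le e^{5\ell_T}$.

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, every expert on $J$ satisfies

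$$\sum_{t\in J}z_{t,e}\le5m_e\ell_T+\frac1{m_e}\sum_{t\in J}z_{t,e}^2.\tag{13}$$

Each reward has conditional variance at most $\sigma^2$. By Minkowski's inequality, $\langle\bar p_t^e-p_t,r_t\rangle$ has conditional variance at most $4\sigma^2$. Its conditional mean is $\langle p_t-\bar p_t^e,\Delta_t\rangle$. Hence

$$4c^2\,\mathbb E_tz_{t,e}^2\le4\sigma^2+2c\langle p_t+\bar p_t^e,\Delta_t\rangle.$$

Take the base learner from Lemma 2. Write $R=\mathbb E[R_J]$ and $Y=R+\bar R+2\sigma^2n/c$, so that $0<Y\le6cn$. Multiplying (13) by $2c$ and taking expectations gives

$$R-\bar R\le10cm\ell_T+Y/m\qquad(m=2,\dots,n+1).$$

The value $m=1+\lceil\sqrt{Y/(10c\ell_T)}\,\rceil$ lies in this range and yields

$$R-\bar R\le20c\ell_T+2\sqrt{10c\ell_TY}.$$

Suppose $R>\bar R$. Substitute $Y=(R-\bar R)+2\bar R+2\sigma^2n/c$, and use $2\sqrt{10c\ell_T(R-\bar R)}\le(R-\bar R)/2+20c\ell_T$. This gives

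$$R\le\bar R+O\Big(\sqrt{c\ell_T\bar R}+\sigma\sqrt{n\ell_T}+c\ell_T\Big),\tag{14}$$

which also holds when $R\le\bar R$.

### A.5 Regret Bound

*Proof of Theorem 1.* Lemma 2 and (7) give $c\ell_T\bar R=O(S^2)$. By (14), $R\le\min\{A,A'\}+O(S)$ with a universal constant, which is (5). ∎

*Proof of Corollary 1.* If $n\ge\ell_T$, then $S=O(c\sqrt{n\ell_T})$. Otherwise $R_J\le2cn\le2c\sqrt{n\ell_T}$. So $\mathbb E[R_J]\le A+O(c\sqrt{n\ell_T})$ on every interval. Taking $J=[T]$ and using $V_J\le2c$ proves the first claim.

For the second, take $J=[2^j,2^{j+1})\cap[T]$. Then $V_J=O(2^{j(1-a)})$, so $A=O(2^{j(1-a/3)}\ell^{1/3})$. Summing the two geometric series over $j$ completes the proof. ∎

## B MINIMAX ANALYSIS

We work in the setting of Theorem 2 and write $g_t=g(t/T)$. Note that $T\varepsilon=T^{2/3}(\log K)^{1/3}$ and $T\varepsilon^3=\log K$.

### B.1 Upper Bound for a Profile

Fix $N$. For $j\in[N]$, let $J_j=\{t:(j-1)/N<t/T\le j/N\}$ and $v_j=N[g((j-1)/N)-g(j/N)]$. Then $|J_j|\sim T/N$, $V_{J_j}\le v_j/N$, and $P_{J_j}\le\rho|J_j|$.

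The last line of (5) is $o(T\varepsilon)$, because $\sqrt{T\log K}=T\varepsilon^{3/2}$, $\log K=T\varepsilon^3$, and $\sqrt{T\log T}=o(T^{2/3})$. If $\kappa<\infty$, then $\rho\to0$, and the cube root in the second branch is $O(\rho^{1/3}T\varepsilon)=o(T\varepsilon)$. Summing (5) over $j$ gives, uniformly over the class,

$$\frac{\mathbb E[R_T]}{T\varepsilon}\le\frac1N\sum_{j=1}^N\min\{2\kappa,(6\nu^2\sigma^2v_j)^{1/3}\}+o(1).$$

As $N\to\infty$, the step function with values $v_j$ converges almost everywhere to $|g'|$. Its integral is at most 1, so its cube root is bounded in $L^3$ and hence uniformly integrable. The average above therefore converges to $\Phi_\nu$. This proves Theorem 2(a).

### B.2 Reduction to Short Intervals

As in Besbes et al. (2014) and Seznec et al. (2020), we concatenate independent hard problems.

A *local environment* on an interval $B$ generates scores and rewards there without reference to earlier intervals or to the selector's actions. It must satisfy the conditions of $\mathcal E_\nu(g,\rho)$ on $B$, and all its means must be at least $g_{\max B}$. One example sets every reward and score equal to $g_t$. Let $\operatorname{val}(B)\ge0$ be the supremum, over finitely supported priors on local environments, of the infimum over selectors of the average regret on $B$.

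Local environments on consecutive intervals can be concatenated without violating rotting. Indeed, the means on $B$ are at least $g_{\max B}$, and all later means are at most $g_{\max B}$. If the environments are drawn independently, earlier observations serve only as internal randomness for the selector. Thus $\operatorname{val}$ is superadditive over consecutive intervals, and

$$\mathcal R_\nu(g,\rho)\ge\sum_B\operatorname{val}(B)\tag{15}$$

for every partition of $[T]$ into intervals.

Our local environments share a common form. Fix $0<h<2\kappa$ and put $H=h\varepsilon$, so that $H\le\min\{2\rho,\sigma/2\}$ for large $T$. Set

$$b_t=\max\{g_t-H,\ g_{\max B}\},\qquad q_{t,i}=\frac{b_t+g_t}2,\qquad r_{t,i}=b_t+\sigma Y_{t,i}.\tag{16}$$

The means $\theta_{t,i}\in[b_t,g_t]$ are specified below. Given the past, the signs $Y_{t,i}\in\{-1,1\}$ are independent with means $(\theta_{t,i}-b_t)/\sigma$.

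The rewards lie in $[-c,c]$ and satisfy Assumption 3 by Hoeffding's lemma. The scores are deterministic, lie in $[0,1]$, and have error at most $H/2\le\rho$. For each construction it remains only to check rotting and $\theta_t^\star=g_t$.

We say that a sequence of intervals $B=B_T$ has *slope* $v>0$ if

$$\max_{s,t\in B}\big|g_s-g_t-v(t-s)/T\big|=o(\varepsilon).\tag{17}$$

In that case,

$$g_t-b_t=H\quad\text{in all but at most }(h/v+o(1))T\varepsilon\text{ rounds of }B.\tag{18}$$

### B.3 Likelihood Ratios

Let $a_t\in[0,H/\sigma]$, $t\in B$, be deterministic. For $\alpha\in[0,1]$, let $\mathbb P_\alpha$ be the law of independent signs $Y_t$ with means $\alpha a_t$. The density of $\mathbb P_\beta$ with respect to $\mathbb P_0$ through round $t$ is

$$\Lambda_t(\beta)=\prod_{s\in B,\ s\le t}(1+\beta a_sY_s).$$

**Lemma 3.** *Suppose $K\to\infty$ and $\sum_ta_t^2=O(\log K)$. For fixed $\alpha,\beta\in[0,1]$,*

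$$\frac1{\log K}\max_{t\in B}\Big|\log\Lambda_t(\beta)-\Big(\alpha\beta-\frac{\beta^2}2\Big)\sum_{s\le t}a_s^2\Big|\to0\quad\text{in }\mathbb P_\alpha\text{-probability}.$$

*Proof.* Since $Y_s^2=1$, Taylor's formula gives

$$\log(1+\beta a_sY_s)=(\alpha\beta-\beta^2/2)a_s^2+\beta a_s(Y_s-\alpha a_s)+O(a_s^3).$$

The remainders total $O(\varepsilon\log K)$. The middle terms are independent and centered, with total variance $O(\log K)$. Kolmogorov's maximal inequality completes the proof. ∎

### B.4 Sharp Lower Bound on a Short Interval

**Lemma 4.** *Suppose $K\to\infty$, $B$ has slope $v$, and $|B|\sim MT\varepsilon$ for a fixed $M>0$. If $0<h<\min\{2\kappa,(6\nu^2\sigma^2v)^{1/3}\}$, then*

$$\liminf\frac{\operatorname{val}(B)}{|B|\varepsilon}\ge h\Big(1-\frac h{Mv}\Big).$$

*Proof.* We arrange for groups of arms to supply the best arm in turn, each for too short a time to be detected.

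**Step 1: Staggered curves.** Fix an integer $N$, to be chosen below. Put $\delta=H/N$ and $y_j=g_{\min B}-j\delta$. *Stage* $j$ consists of the rounds $t\in B$ with $y_{j+1}<g_t\le y_j$. By (17), $B$ is covered by stages $0,\dots,Q-1$ with $Q=O(1)$, and each stage has at most $(1+o(1))\delta T/v$ rounds.

Form $Q$ disjoint groups of $K'=\lfloor K/Q\rfloor$ arms. Give group $j$ the curve

$$f_t^j=\begin{cases}\max\{b_t,\min\{y_j,g_t\}\},&g_t>y_{j+1},\\ b_t,&g_t\le y_{j+1}.\end{cases}$$

This curve is nonincreasing, lies in $[b_t,g_t]$, and equals $g_t$ during stage $j$.

Some arms will be *live*. A live arm in group $j$ has mean $f_t^j$, and every other arm has mean $b_t$. Rotting and $\theta_t^\star=g_t$ both hold provided that the live set of each group only shrinks and never becomes empty.

Let $a_t^j=(f_t^j-b_t)/\sigma$. This vanishes after stage $j$. During stage $j'\le j$, we have $b_t>y_{j'+1}-H$, so $\sigma a_t^j\le(N+1+j'-j)_+\delta$. Therefore

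$$\sum_{t\in B}(a_t^j)^2\le(1+o(1))\frac{\delta T}v\cdot\frac{\delta^2(N+2)^3}{3\sigma^2}=(1+o(1))\Big(1+\frac2N\Big)^3\frac{h^3}{3\sigma^2v}\log K.$$

By hypothesis, $h^3/(3\sigma^2v)<2\nu^2$. We can thus fix $N$ and $\zeta\in(0,1/4)$ so that, for large $T$ and all $j$,

$$\sum_{t\in B}(a_t^j)^2\le2\nu^2(1-4\zeta)\log K.\tag{19}$$

For an arm $i$ in group $j$, let $\Lambda_{t,i}$ be $\Lambda_t(1)$ computed from its signs with $a=a^j$.

We will choose priors under which $\Pr(I_t\text{ is live})=o(1)$, uniformly over $t$ and over selectors. By (18), the average regret is then at least $(1-o(1))H\,[\,|B|-(h/v+o(1))T\varepsilon\,]_+$, which proves the lemma.

**Step 2: Deterministic means ($\nu=1$).** Independently in each group, choose one uniformly random arm to be live throughout $B$. Each outcome of this choice is an environment with deterministic means.

Fix a group and condition on the choices in the other groups. Let $\mathbb Q_i$ be the law when its live arm is $i$. Let $\mathbb Q$ be the auxiliary law when it has no live arm. The observations before round $t$ have density $\Lambda_{t-1,i}$ under $\mathbb Q_i$ relative to $\mathbb Q$. Hence

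$$\mathbb Q_i(I_t=i)\le K^{1-\zeta}\,\mathbb Q(I_t=i)+\mathbb P_1\Big(\max_s\Lambda_s(1)>K^{1-\zeta}\Big).$$

The last term is $o(1)$ by Lemma 3 and (19). Averaging over $i$ gives at most $K^{1-\zeta}/K'+o(1)=o(1)$. Summing over the $Q$ groups proves the claim for $\nu=1$.

**Step 3: History-dependent means ($\nu=2$).** Mark each arm of each group independently with probability $\pi=K^{-2\zeta}$. First consider an auxiliary process in which arm $i$ is live in round $t$ if it is marked and $\Lambda_{s,i}\le K^\zeta$ for all earlier $s\in B$.

In this process, the pairs (mark, sign sequence) are independent across arms. Condition on the observations before round $t$. An arm whose likelihood ratio has crossed the threshold is not live. For any other arm in a group, the likelihood ratio of marked to unmarked is $\Lambda_{t-1,i}\le K^\zeta$. Its posterior probability of being live is thus at most $\pi K^\zeta/(1-\pi)$. Consequently, every selector satisfies

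$$\Pr(I_t\text{ is live})\le\frac{K^{-\zeta}}{1-\pi}=o(1).\tag{20}$$

We next show that every group keeps a live arm with high probability. A marked arm survives all of $B$ with probability at least $\mathbb P_1(E)$, where $E=\{\max_t\Lambda_t(1)\le K^\zeta\}$. We change measure to the midpoint law $\mathbb P_{1/2}$. With $\tau=\max B$, Lemma 3 gives, in $\mathbb P_{1/2}$-probability,

$$\max_t|\log\Lambda_t(1)|=o(\log K),\qquad\log\Lambda_\tau(1/2)=\frac18\sum_t(a_t^j)^2+o(\log K).$$

By (19), with $\mathbb P_{1/2}$-probability tending to one, $E$ holds and $\Lambda_\tau(1)/\Lambda_\tau(1/2)\ge K^{-1+3\zeta}$. For large $T$, therefore,

$$\mathbb P_1(E)=\int_E\frac{\Lambda_\tau(1)}{\Lambda_\tau(1/2)}\,d\mathbb P_{1/2}\ge\tfrac12K^{-1+3\zeta}.$$

By independence, the probability that some group has no survivor is at most

$$Q\exp\big(-\tfrac12K'K^{-1+\zeta}\big)=o(1).\tag{21}$$

We now modify the process so that the constraint $\theta_t^\star=g_t$ always holds. If a group has no marked arm, mark its first arm. After round $t$, remove the live arms with $\Lambda_{t,i}>K^\zeta$, except in a group where this would remove all of them.

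For each fixed set of marks, the means are now functions of past rewards, and every live set shrinks without becoming empty. Each set of marks thus defines a valid local environment. If both processes use the same random numbers, they agree outside the event bounded in (21). Together with (20), this proves the claim for $\nu=2$. ∎

### B.5 Lower Bound for Any Number of Arms

**Lemma 5.** *Suppose $B$ has slope $v$ and $|B|\sim MT\varepsilon$ for a fixed $M>0$. If $0<h<\min\{2\kappa,(\sigma^2v/4)^{1/3}\}$, then for any $K\ge2$ and either $\nu$,*

$$\liminf\frac{\operatorname{val}(B)}{|B|\varepsilon}\ge\frac{1-2^{-1/4}}2\,h\Big(1-\frac{2h}{Mv}\Big).$$

*Proof.* Divide $B$ into pieces of $\lfloor2hT\varepsilon/v\rfloor$ rounds and a shorter remainder. On each full piece, use (16) with that piece in place of $B$. Give one uniformly random arm the mean $g_t$ and all others the mean $b_t$. These are valid local environments with deterministic means.

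For $a_t=(g_t-b_t)/\sigma$, the sum of $a_t^2$ over the piece is at most $2h^3\log K/(\sigma^2v)\le\frac12\log K$. Let $\mathbb Q$ be the law under which all signs are unbiased, and let $\Lambda_{t,i}$ be $\Lambda_t(1)$ for arm $i$. Then $\mathbb E_{\mathbb Q}\Lambda_{t,i}^2=\prod_{s\le t}(1+a_s^2)\le\sqrt K$. The probability of selecting the distinguished arm is

$$\frac1K\mathbb E_{\mathbb Q}\Lambda_{t-1,I_t}\le\frac1K\Big(\sum_i\mathbb E_{\mathbb Q}\Lambda_{t-1,i}^2\Big)^{1/2}\le K^{-1/4}\le2^{-1/4}.$$

By (18), the gap equals $H$ on at least a fraction $1/2-o(1)$ of each full piece. The full pieces cover at least a fraction $1-2h/(Mv)-o(1)$ of $B$. Superadditivity completes the proof. ∎

### B.6 Minimax Regret

*Proof of Theorem 2(b) and (c).* Fix $M>0$. Partition $[T]$ into intervals of $\lceil MT\varepsilon\rceil$ rounds, the last possibly shorter. For $u\in(0,1]$, let $F_T(u)=\operatorname{val}(B)/(|B|\varepsilon)$, where $B$ contains $\lceil uT\rceil$. By (15),

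$$\frac{\mathcal R_\nu(g,\rho)}{T\varepsilon}\ge\int_0^1F_T(u)\,du.$$

Let $\phi(u)$ denote the integrand in (6). Suppose $g$ is differentiable at $u\in(0,1)$ and $\phi(u)>0$. For large $T$, the interval containing $\lceil uT\rceil$ has full length, and its rounds satisfy $|t/T-u|=O(\varepsilon)$. Differentiability then gives (17) with $v=|g'(u)|$.

If $K\to\infty$, Lemma 4 with $h\uparrow\phi(u)$ yields

$$\liminf F_T(u)\ge\phi(u)\Big(1-\frac{\phi(u)}{M|g'(u)|}\Big)_+.$$

At all other points, use $F_T\ge0$. Apply Fatou's lemma, and then let $M\to\infty$ by monotone convergence. This gives $\liminf\mathcal R_\nu(g,\rho)/(T\varepsilon)\ge\Phi_\nu$, which together with part (a) proves (b).

For (c), repeat the argument using Lemma 5 with $h\uparrow96^{-1/3}\phi(u)$. These values are admissible because $6\nu^2/96\le1/4$. The resulting factor is $\frac12(1-2^{-1/4})\,96^{-1/3}>1/60$. ∎

*Proof of Corollary 2.* The upper bounds follow from Theorem 1 with $J=[T]$ and the remainder estimates in Section B.1. For the lower bounds, apply Theorem 2(b) to $g(u)=V(1-u)$, for which $\Phi_\nu=\min\{2\kappa,(6\nu^2\sigma^2V)^{1/3}\}$. This proves the statement under $\rho_t\le\rho$.

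Finally, $\int_0^1|u-\theta|\,du\ge1/4$ for every real $\theta$. Every environment in $\mathcal E_\nu(g,\gamma/4)$ therefore satisfies Assumption 4. Taking $\rho=\gamma/4$ gives $\kappa=\infty$ and proves the statement under Assumptions 1–4. ∎
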